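\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}

\title{The Geometric Median of Means for Heavy-Tailed Factor Models:\\ Gaussian Constants and the Sharp Sub-Gaussian Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minsker and Strawn proved that, on several classes of absolutely continuous distributions, the geometric median of means of $N$ observations obeys a sub-exponential bound at confidence $1-e^{-t}$, $t\lesssim\sqrt N$. They asked for a simple heavy-tailed class on which it is sub-Gaussian. We show that linear images of independent variables with bounded third moments form such a class, with no density assumption. Our results include (a) a sub-Gaussian bound for all $t\le \sqrt N$, with the number of blocks selected from the data; (b) the Gaussian constants $1$ and $\sqrt2$, up to a factor $1+\eps$, when the effective rank is large and the block size is tuned to it; (c) upper and lower bounds for sums of independent components with $q\in(2,3]$ moments that match in the block size, the number of blocks, the effective rank, the number of components and $t$. For independent factors with $q\geq3$ moments, the estimator is sub-Gaussian uniformly in the dimension exactly when $t=O(\sqrt N\log N)$; for $q<3$ the range is polynomially shorter. Finally, on all three classes of Minsker and Strawn we reduce the failure probability of their inequality for $k$ blocks from $e^{-\sqrt k}$ to $e^{-\sqrt k\log k}$, where the order of the exponent is optimal.
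\end{abstract}

\section{Introduction}

A geometric median of finitely many points of $\R^d$ minimizes the sum of the Euclidean distances to them. It is a classical robust notion of center, and it can be approximated in nearly linear time \cite{CLMPS}. Minsker \cite{M15} combined it with the median of means (MOM) principle of Nemirovski and Yudin \cite{NY}: split the sample into blocks, average each block, and report the geometric median $\wh\mu$ of the averages. Suppose that $Y_1,\dots,Y_N$ are independent copies of a vector $Y$ with mean $\mu$ and covariance $\Sigma\neq0$. With about $t$ blocks, the result of \cite{M15} is that
\begin{equation}\label{eq:basic}
\|\wh\mu-\mu\|\le C\sqrt{t\tr\Sigma/N}
\end{equation}
with probability at least $1-e^{-t}$. The benchmark is the average of a Gaussian sample, whose error at this confidence is at most $\sqrt{\tr\Sigma/N}+\sqrt{2t\|\Sigma\|/N}$. Accordingly, an estimator is called sub-Gaussian if, with probability at least $1-e^{-t}$,
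\begin{equation}\label{eq:sg}
\|\wh\mu-\mu\|\le C\Big(\sqrt{\tr\Sigma/N}+\sqrt{t\|\Sigma\|/N}\Big).
\end{equation}
Lugosi and Mendelson \cite{LM} attained \eqref{eq:sg} for every distribution with finite covariance, and Hopkins \cite{H} did so in polynomial time. Catoni and Giulini \cite{CG} approached the Gaussian constants, up to second order terms, by thresholding the norms of the observations. Lee and Valiant \cite{LV} obtained the optimal constant when the effective rank $r(\Sigma)=\tr\Sigma/\|\Sigma\|$ is much larger than $t^2$. These papers construct other estimators, and so leave open how accurate the geometric MOM is.

\subsection{Statistical error bounds}

The best published answer that we know of is due to Minsker and Strawn \cite[Theorem 2.1]{MS}. For three classes $\cP_1,\cP_2,\cP_3$ of distributions, recalled in Section \ref{sec:main}, they proved that the estimator with $k\geq k_0$ blocks satisfies
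\begin{equation}\label{eq:MS}
\|\wh\mu-\mu\|\le C\Big(\sqrt{\tr\Sigma/N}+\sqrt{k\|\Sigma\|/N}\Big)
\end{equation}
with probability at least $1-e^{-\sqrt k}$. For $t\lesssim\sqrt N$, this is \eqref{eq:sg} with $t^2$ in place of $t$. They asked whether \eqref{eq:sg} itself holds on some easily described class of heavy-tailed distributions.

We answer this question affirmatively. Let $Y=\mu+AZ$, where $Z$ has independent standardized coordinates with bounded third moments. Then \eqref{eq:sg} holds for all $t\le\sqrt N$. Moreover, if $r(\Sigma)$ is large, then for every $t\le cN$ a suitable number of blocks gives
\begin{equation}\label{eq:factor}
\|\wh\mu-\mu\|\le(1+\eps)\bigg(\sqrt{\frac{\tr\Sigma}N}+\sqrt{\frac{2t\|\Sigma\|}N}\bigg)+C\,\frac{\sqrt{\tr\Sigma}}{\log r(\Sigma)}\,\frac tN
\end{equation}
with probability at least $1-e^{-t}$. Both facts follow from one inequality for sums of independent components (Theorem \ref{th:main}).

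The gain comes from the bias. The bias bound of \cite{MS} has the order of the largest directional standard deviation of a block mean. We show that the bias is smaller than this by a power of the total number of independent components in a block, so that many more than $t$ blocks can be used. Two earlier works point in this direction. Minsker \cite{M19} used the approximate normality of block means to justify large numbers of blocks. Schwank and Drton \cite{SD} proved that the mean and the geometric median are $O(d^{-1/2})$ apart for $M$-dependent coordinates with bounded densities, bounded third moments and variances bounded below. Theorem \ref{th:bias} combines the two effects, for an arbitrary spectrum and without densities. For the stochastic error we use the PAC-Bayesian argument of \cite{CG}. The constants in \eqref{eq:factor} are a non-asymptotic, heavy-tailed counterpart of Brown's observation \cite{B} that the geometric median of isotropic Gaussian data becomes efficient as $d\to\infty$.

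\subsection{Lower bounds}

Each term of our general inequality, including its logarithm, is necessary (Theorem \ref{th:lower}). This determines the confidence levels at which some choice of blocks makes the geometric MOM sub-Gaussian (Corollary \ref{cor:range}). One of the examples rests on the known fact that a fraction $\alpha$ of outliers can move the geometric median by about $\alpha\sqrt d$; see Lai, Rao and Vempala \cite{LRV}. Here the outliers are produced by the distribution itself.

\subsection{Organization}

Section \ref{sec:main} contains the definitions and the statements. The upper bounds are proved in Section \ref{sec:upper}. The lower bounds and the description of the sub-Gaussian range are proved in Section \ref{sec:lower}.

\section{Main results}\label{sec:main}

Let $\bar Y_1,\dots,\bar Y_k$ be the averages of $k$ disjoint blocks of $n\geq 1$ observations each, and let
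\[
\wh\mu=\wh\mu_{n,k}\in\operatorname*{argmin}_{z\in\R^d}\sum_{j=1}^k\|z-\bar Y_j\|.
\]
If the minimizers form a segment, we take its midpoint. For $q>2$ and $K,\nu\ge1$ we consider the following classes.

\begin{enumerate}
\item \textbf{Sums of independent components.} The class $\cQ(q,K,\nu)$ consists of the laws of finite sums $Y=\mu+\sum_l\zeta_l$, where the $\zeta_l$ are independent centered square integrable vectors and
\[
\E^{1/q}|\ip{\zeta_l}u|^q\le K\,\E^{1/2}\ip{\zeta_l}u^2\quad(u\in\R^d),\qquad \E\|\zeta_l\|^2\le\frac{\tr\Sigma}{\nu}.
\]
Thus $\nu$ is an effective number of components. The class $\cQ(q,K,1)$ requires no independence: it contains every law whose centered marginals satisfy the displayed moment equivalence.

\item \textbf{Independent factors.} The class $\cF(q,K)$ consists of the laws of $Y=\mu+AZ$, where $A$ is any matrix and the coordinates $Z_l$ are independent with $\E Z_l=0$, $\E Z_l^2=1$ and $\E|Z_l|^q\le K^q$. The columns of $A$ have squared norm at most $\|\Sigma\|$, so such a law belongs to $\cQ(q,K,r(\Sigma))$.

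\item \textbf{The classes of \cite{MS}.} The class $\cP_1$ is the part of $\cF(q,K)$ in which $\mu=0$ and the $Z_l$ have densities bounded by $M_0$. A law in $\cP_2$ satisfies an $L_q$--$L_2$ equivalence of marginals and lives on a subspace of some dimension $m$. On that subspace, $\Sigma^{-1/2}Y$ has density at most $M_0^m$, and the arithmetic mean of the eigenvalues of $\Sigma$ is at most $R$ times their geometric mean. A law in $\cP_3$ is obtained from one in $\cP_2$ by adding independent noise whose covariance has at most $h$ times the trace.
\end{enumerate}

We begin with the general upper bound.

\begin{theorem}\label{th:main}
Let $2<q\le3$, $K\ge1$ and $0<\eps<1$. There is $C=C(q,K,\eps)$ with the following property. Let $P_Y\in\cQ(q,K,\nu)$, $N=nk$, $\sigma^2\ge\|\Sigma\|$ and $r=\tr\Sigma/\sigma^2$. If $r\ge C$, $n\nu\ge C\log r$ and $1\le t\le k/C$, then with probability at least $1-e^{-t}$
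\begin{equation}\label{eq:main}
\|\wh\mu_{n,k}-\mu\|\le\frac{\sigma}{\sqrt N}\bigg[(1+\eps)\big(\sqrt r+\sqrt{2t}\big)+\frac{C\sqrt k}{(n\nu)^{(q-2)/2}}+\frac{Ct}{\log(nr)}\sqrt{\frac rk}\,\bigg].
\end{equation}
\end{theorem}

We call the last two summands in brackets the \emph{bias term} and the \emph{outlier term}. For independent factors they can be made small simultaneously. Put $S(x)=x/\|x\|$ for $x\neq0$ and $S(0)=0$.

\begin{theorem}\label{th:factor}
Let $P_Y\in\cF(3,K)$ and $r=r(\Sigma)$.
\begin{enumerate}
\item[(a)] For $0<\eps<1$ there is $C=C(K,\eps)$ such that, if $r\ge C$ and $1\le t\le N/C$, then the estimator with $n=\lceil N\log r/(tr)\rceil$ and $k=\lfloor N/n\rfloor$ satisfies \eqref{eq:factor} with probability at least $1-e^{-t}$.
\item[(b)] Let $r$ be arbitrary, $N\ge4$ and $1\le t\le\sqrt N$. Put $N_0=\lfloor N/4\rfloor$ and
\[
\wh D=\frac1{N_0}\sum_{i=1}^{N_0}S(Y_{2i}-Y_{2i-1})S(Y_{2i}-Y_{2i-1})^T,\qquad k=\bigg\lceil\frac{t/2}{\|\wh D\|+N^{-1/2}}\bigg\rceil .
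\]
Compute $\wh\mu_{n,k}$ from the other $N-2N_0$ observations, with $n=\lfloor(N-2N_0)/k\rfloor$. Then the sub-Gaussian bound \eqref{eq:sg} holds with $C=C(K)$ and probability at least $1-e^{-t}$.
\end{enumerate}
\end{theorem}

The method also strengthens \eqref{eq:MS} under its original hypotheses.

\begin{theorem}\label{th:MS}
Let $P_Y$ belong to $\cP_1$, $\cP_2$ or $\cP_3$, let $2\le k\le N$ and $n=\lfloor N/k\rfloor$. Then \eqref{eq:MS} holds with probability at least $1-e^{-\sqrt k\log k}$, where $C$ depends only on $q,K,M_0,R,h$.
\end{theorem}

\begin{remark}
We add three comments on these statements.
\begin{enumerate}
\item For $t\le\sqrt N$ the last term of \eqref{eq:factor} is at most $C\sqrt{\tr\Sigma/N}/\log r$. For large $r$ it can be dropped at the price of doubling $\eps$.
\item When $r$ is bounded, \eqref{eq:basic} is already sub-Gaussian. For independent factors and large $r$, the condition $n\nu\ge C\log r$ holds for every $n$, including $n=1$.
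\item The estimator in Theorem \ref{th:factor}(b) takes only the data and $t$ as input.
\end{enumerate}
\end{remark}

The proofs reduce the problem to the average spatial sign $\bar S=k^{-1}\sum_jS(\bar Y_j-\mu)$. Convexity bounds $\|\wh\mu-\mu\|$ by essentially $\sqrt{\tr\Sigma/n}\,\|\bar S\|$. A Fourier argument controls $\E\bar S$, and the fluctuations of $\bar S$ are controlled by exponential moments of its one-dimensional marginals.

Our last theorem shows that \eqref{eq:main} cannot be improved.

\begin{theorem}\label{th:lower}
For every $q>2$ there are $K_0,c>0$ with the following property. Let $d\ge8$, let $\nu$ divide $d$, and let $n,k\ge1$ and $t\ge3$. There is a law in $\cQ(q,K_0,\nu)$ with $\mu=0$ and $\Sigma=I_d$ for which, with probability greater than $e^{-t}$,
\begin{equation}\label{eq:lower}
\|\wh\mu_{n,k}-\mu\|\ge\frac c{\sqrt{nk}}\bigg[\sqrt d+\sqrt t+\frac{\sqrt k}{(n\nu)^{(q-2)/2}}+\frac t{\log(nd)}\sqrt{\frac dk}\,\bigg].
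\end{equation}
This law belongs to $\cP_2\subset\cP_3$, and if $\nu=d$ it also belongs to $\cF(q,K_0)$ and to $\cP_1$. The parameters $K,M_0,R,h$ of these classes depend only on $q$.
\end{theorem}

In particular, take $n=2$ and $d=\nu=k$. If $t/(\sqrt k\log k)\to\infty$, the right side of \eqref{eq:lower} is of larger order than that of \eqref{eq:MS}. Hence the exponent in Theorem \ref{th:MS} has the optimal order.

Given a class of laws and a sequence $t_N\ge3$, say that the geometric MOM is \emph{sub-Gaussian at level $t_N$} if the following holds for some $C$. For all large $N$, all $d$ and all $\Sigma$, there are $n,k$ with $nk\le N$ such that \eqref{eq:sg}, with $t=t_N$, holds with probability at least $1-e^{-t}$ for every law in the class with covariance $\Sigma$.

\begin{corollary}\label{cor:range}
Let $K\ge K_0(q)$. The geometric MOM is sub-Gaussian at level $t_N$ if and only if $t_N=O(t_N^*)$, where
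\[
t_N^*=\begin{cases}
\sqrt N\log N&\text{for }\cF(q,K),\ q\ge3,\\[2pt]
N^{\frac{q-2}{q-1}}(\log N)^2&\text{for }\cF(q,K),\ 2<q<3,\\[2pt]
N^{\frac{q-2}{2q-3}}(\log N)^{\frac{2q-2}{2q-3}}&\text{for }\cQ(q,K,1),\ 2<q\le3.
\end{cases}
\]
\end{corollary}

For independent factors, three moments are therefore necessary and sufficient to make the whole range $t\lesssim\sqrt N$ of \cite{MS} sub-Gaussian. Under $L_3$--$L_2$ equivalence alone, the range is $N^{1/3}(\log N)^{4/3}$. We do not determine whether it is longer for $\cQ(q,K,1)$ with $q>3$.

\section{Statistical error bounds}\label{sec:upper}

By translation and scaling, assume that $\mu=0$ and $\sigma=1$. Put $w=n\nu$ and $\beta=(q-2)/2\in(0,1/2]$. Under the hypotheses of Theorem \ref{th:main}, $X=\sqrt n\,\bar Y_1$ is a finite sum $\sum_l\xi_l$ of independent centered vectors whose covariances $\Sigma_l$ add up to $\Sigma$, and
\begin{equation}\label{eq:setting}
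\begin{gathered}
\|\Sigma\|\le1,\qquad\tr\Sigma=r,\qquad\|\Sigma_l\|\le1/n,\qquad\tr\Sigma_l\le r/w,\qquad w\geq n,\\
\E^{1/q}|\ip{\xi_l}\theta|^q\le Ka_l(\theta),\quad\text{where }a_l(\theta)=\|\Sigma_l^{1/2}\theta\|.
\end{gathered}
\end{equation}
Sections \ref{ss:small}--\ref{ss:mgf} use only \eqref{eq:setting}. We say that $(r,w)$ is \emph{large} if $r\ge C_0$ and $w\ge C_0\log r$ for a sufficiently large $C_0$. The constants $C_0,C,c$ may depend on $q$, $K$ and the auxiliary parameters $\eps,A$ of the statement being proved.

Let $\varphi_l$ and $\varphi=\prod_l\varphi_l$ be the characteristic functions of $\xi_l$ and $X$, and put $a(\theta)^2=\sum_la_l(\theta)^2=\ip{\Sigma\theta}\theta$. Throughout, $g$ is a standard Gaussian vector independent of everything else. We use the moment bound $\E^{1/p}a_l(g)^p\le C_p\sqrt{\tr\Sigma_l}$ and the inequality
\begin{equation}\label{eq:gauss}
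\E e^{-x\,a(g)^2/2}=\det(I+x\Sigma)^{-1/2}\le(1+x)^{-r/2},\qquad x\ge0,
\end{equation}
which holds because $1+x\lambda\ge(1+x)^\lambda$ for $\lambda\in[0,1]$.

\subsection{Preliminaries: characteristic functions and small balls}\label{ss:small}

In place of a density bound we use the identity $\E e^{-s^2\|X\|^2/2}=\E\varphi(sg)$, for $s$ up to the level $s_0$ defined by
\[
s_0^2\,r=\sqrt{w\log r}.
\]

\begin{lemma}\label{lem:cf}
Let $0<\eps\le1/4$ and $A\ge1$. If $(r,w)$ is large, there is a set $\Omega\subset\R^d$ with $\P(g\notin\Omega)\le(rw)^{-A}$ such that for $g\in\Omega$ and $0\le s\le s_0$
\begin{equation}\label{eq:cf}
\max_l\prod_{l'\ne l}|\varphi_{l'}(sg)|\le2\exp\big(-(1-\eps)^2a(sg)^2/2\big).
\end{equation}
Consequently, for $0\le s\le s_0$,
\begin{equation}\label{eq:laplace}
\E e^{-s^2\|X\|^2/2}\le2\big(1+(1-\eps)^2s^2\big)^{-r/2}+(rw)^{-A}.
\end{equation}
\end{lemma}

\begin{proof}
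Since $|e^{\ii x}-1-\ii x+x^2/2|\le|x|^q$, we have
\begin{equation}\label{eq:taylor}
|\varphi_l(\theta)-1+a_l(\theta)^2/2|\le K^qa_l(\theta)^q.
\end{equation}
Hence there is $\delta=\delta(q,K,\eps)\in(0,1]$ such that $|\varphi_l|\le e^{-(1-\eps)a_l^2/2}$ whenever $a_l\le\delta$. Let $\Omega$ be the set of those $g$ for which
\[
\sum_la_l(s_0g)^2\,\mathbf 1\{a_l(s_0g)>\delta\}\le\eps\,a(s_0g)^2 .
\]
By homogeneity, this inequality persists when $s_0$ is replaced by a smaller $s$. Multiplying the bounds for the factors with $a_l\le\delta$ gives \eqref{eq:cf}, because omitting one factor costs at most $e^{\delta^2/2}<2$. Then \eqref{eq:laplace} follows from \eqref{eq:gauss}.

It remains to bound $\P(g\notin\Omega)$. Put $\tau_l=s_0^2\tr\Sigma_l$ and $\tau=\sqrt{(\log r)/w}$, so that $\tau_l\le\tau$ and $\sum_l\tau_l=s_0^2r=w\tau$. If $w\ge r$, then $\tau\le w^{-1/4}$, and Markov's inequality with $p=8A+8$ gives
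\[
\P(g\notin\Omega)\le\sum_l\P\big(a_l(s_0g)>\delta\big)\le C\sum_l\tau_l^p\le Cw^{1-p/4}\le w^{-2A}\le(rw)^{-A}.
\]
If $w<r$, let $T(g)=\big(\sum_l(a_l(s_0g)-\delta/2)_+^2\big)^{1/2}$. The sum in the definition of $\Omega$ is at most $4T^2$. Both $T(g)$ and $a(s_0g)$ are $s_0$-Lipschitz in $g$. Since $(x-\delta/2)_+\le x^2/(2\delta)$ and $\tau\le C_0^{-1/2}$,
\[
\E T^2\le\frac3{4\delta^2}\sum_l\tau_l^2\le\frac{s_0^2r\tau}{\delta^2}\le\frac{\eps s_0^2r}{64}.
\]
The Gaussian Poincar\'e inequality gives $\E a(s_0g)\ge s_0\sqrt{r-1}$. By Gaussian concentration, $T\le s_0\sqrt{\eps r}/4$ and $a(s_0g)\ge s_0\sqrt r/2$ outside an event of probability $2e^{-\eps r/128}\le r^{-2A}\le(rw)^{-A}$. These two inequalities imply $g\in\Omega$.
\end{proof}

Put $L=\min\{\sqrt r,\log(nr)\}$, and note that $\log r\le L\le\log(rw)$.

\begin{lemma}\label{lem:small}
Let $0<\eps\le1/4$. If $(r,w)$ is large, then
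\[
\P\big(\|X\|^2\le(1-\eps)r\big)\le e^{-3L}\qquad\text{and}\qquad\E e^{-s_0^2\|X\|^2/2}\le(rw)^{-1}.
\]
\end{lemma}

\begin{proof}
Write $x_0=s_0^2r\ge\max\{\sqrt w,\sqrt{C_0}\log r\}$ and $B=16/\eps$. Then $x_0\ge B\log(rw)$ for large $(r,w)$.

For the first claim take $s^2=BL/r$. We have $s\le s_0$, and $s^2\le B/\sqrt r$ is so small that $\log(1+(1-\eps/8)^2s^2)\ge(1-\eps/2)s^2$. Apply \eqref{eq:laplace} with $\eps/8$ in place of $\eps$ and with $A=B/2+4$. By Markov's inequality, the probability is at most
\[
e^{(1-\eps)BL/2}\big(2e^{-(1-\eps/2)BL/2}+e^{-AL}\big)\le3e^{-4L}\le e^{-3L}.
\]

For the second claim, \eqref{eq:laplace} with $\eps=1/4$ and $A=2$ gives the bound $2e^{-y}+(rw)^{-2}$, where $y=\frac r2\log(1+\frac{x_0}{2r})$. It suffices to show $y\ge2\log(rw)$. If $x_0\le2r$, then $y\ge x_0/8$, which is enough. If $x_0>2r$, then $y\ge\frac r2\log2\ge4\log r$. Also $y$ increases in $r$ for fixed $x_0$, so $y\ge16\log(1+\sqrt w/64)\ge4\log w$. Averaging the last two bounds completes the proof.
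\end{proof}

\subsection{Upper bounds for the bias}

\begin{theorem}\label{th:bias}
If $(r,w)$ is large, then $\|\E S(X)\|\le Cw^{-\beta}r^{-1/2}$.
\end{theorem}

\begin{proof}
Fix a unit vector $u$, and put $V=\ip Xu$ and $b_l=a_l(u)$, so that $\sum_lb_l^2\le1$. For every $x\in\R^d$,
\[
S(x)=\sqrt{2/\pi}\int_0^\infty x\,e^{-s^2\|x\|^2/2}\,ds,
\]
and the contribution of $s>s_0$ has norm at most $e^{-s_0^2\|x\|^2/2}$. By Lemma \ref{lem:small},
\begin{equation}\label{eq:rep}
|\ip{\E S(X)}u|\le\frac1{rw}+\int_0^{s_0}\E|\Phi(sg)|\,ds,\qquad\Phi(\theta)=\operatorname{Re}\E\big[Ve^{\ii\ip\theta X}\big].
\end{equation}
H\"older's inequality and the bound $|e^{\ii x}-1-\ii x|\le2|x|^{q-1}$ give
\[
\big|\E[\ip{\xi_l}ue^{\ii\ip\theta{\xi_l}}]-\ii\ip{\Sigma_lu}\theta\big|\le2K^qb_la_l(\theta)^{q-1}.
\]
Moreover, $|\ip{\Sigma_lu}\theta|\,|1-\varphi_l(\theta)|\le b_la_l\min(2,a_l)\le2b_la_l^{q-1}$. By independence,
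\[
\E\big[Ve^{\ii\ip\theta X}\big]=\ii\ip{\Sigma u}\theta\varphi(\theta)+\sum_l\kappa_l\prod_{l'\ne l}\varphi_{l'}(\theta),\qquad|\kappa_l|\le4K^qb_la_l(\theta)^{q-1}.
\]
The real part of the first term is $-\ip{\Sigma u}\theta\operatorname{Im}\varphi(\theta)$. Telescoping the difference $\prod_l\varphi_l-\prod_l\overline{\varphi_l}$ and using \eqref{eq:taylor}, we get $|\operatorname{Im}\varphi|\le K^q\sum_la_l^q\prod_{l'\ne l}|\varphi_{l'}|$. Take $\Omega$ from Lemma \ref{lem:cf} with $\eps=1/4$ and $A=2$. For $g\in\Omega$ and $s\le s_0$ we obtain
\[
|\Phi(sg)|\le CW(sg)\,e^{-a(sg)^2/4},\qquad W(\theta)=\sum_lb_la_l(\theta)^{q-1}+|\ip{\Sigma u}\theta|\sum_la_l(\theta)^q.
\]

Put $x=s\sqrt r$ and $v_l=s^2\tr\Sigma_l$. Then $v_l\le x^2/w$ and $\sum_lv_l=x^2$, so $\sum_lb_l\sqrt{v_l}\le x$. The Minkowski and Cauchy--Schwarz inequalities and the Gaussian moment bound yield
\[
\E^{1/2}W(sg)^2\le C\sum_lb_lv_l^{1/2+\beta}+Cs\sum_lv_l^{1+\beta}\le Cw^{-\beta}(x^{q-1}+x^{q+1}).
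\]
By \eqref{eq:gauss}, $\E^{1/2}e^{-a(sg)^2/2}\le(1+x^2/r)^{-r/4}\le(1+x^2/12)^{-3}$ for $r\ge12$. Off $\Omega$ we use $|\Phi|\le1$. Thus the integral in \eqref{eq:rep} is at most
\[
\frac{s_0}{(rw)^2}+\frac{Cw^{-\beta}}{\sqrt r}\int_0^\infty\frac{x^{q-1}+x^{q+1}}{(1+x^2/12)^3}\,dx .
\]
The last integral is finite because $q\le3$, and $s_0\le w$.
\end{proof}

\subsection{Exponential moments of the spatial sign}\label{ss:mgf}

The next lemma is the source of both the constant $\sqrt2$ and the logarithm in \eqref{eq:main}.

\begin{lemma}\label{lem:mgf}
For $0<\eps\le1$ there is $\gamma=\gamma(q,K,\eps)>0$ with the following property. If $(r,w)$ is large, $\|u\|=1$ and $\eta=\ip{S(X)}u$, then
\[
\E\big[\eta^2e^{\lambda|\eta|}\big]\le\frac{1+\eps}r\qquad\text{for }0\le\lambda\le\gamma L.
\]
\end{lemma}

\begin{proof}
Let $\gamma\le\beta/4$. By Lemma \ref{lem:small}, the event $\|X\|^2\le(1-\eps/4)r$ contributes at most $e^{\lambda-3L}\le r^{-2}$. Put $V=\ip Xu$, $y(x)=\min(1,2x/\sqrt r)$ and $f(x)=x^2(e^{\lambda y(x)}-1)$. Off that event, $\eta^2\le V^2/((1-\eps/4)r)$ and $|\eta|\le y(|V|)$. Therefore
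\[
r\,\E\big[\eta^2e^{\lambda|\eta|}\big]\le\frac1r+\frac{1+\E f(|V|)}{1-\eps/4},
\]
and it suffices to show that $\E f(|V|)\le\eps/4$.

The Fuk--Nagaev inequality \cite[Corollary 1.8]{N} states that, for $p\geq2$, a sum $V$ of independent centered variables $V_l$ with $\E V^2\le1$ satisfies
\[
\P(|V|>x)\le2e^{-c_px^2}+C_px^{-p}\sum_l\E|V_l|^p,\qquad x>0.
\]
For $V_l=\ip{\xi_l}u$ and $p=2+\beta\le q$, the last sum is at most $K^pn^{-\beta/2}$ by \eqref{eq:setting}. The function $f$ is continuous and nondecreasing with $f(0)=0$, so Fubini's theorem gives
\[
\E f(|V|)\le C\int_0^\infty f(x)\,xe^{-cx^2}dx+Cn^{-\beta/2}\int_0^\infty f(x)\,x^{-3-\beta}dx.
\]
Since $\lambda\le\gamma\sqrt r$, we have $f(x)\le x^2(e^{2\gamma x}-1)$, and the first term is at most $C\gamma$. By convexity we also have $f(x)\le x^2y(x)e^\lambda$, so the second term is at most $Ce^\lambda(nr)^{-\beta/2}\le C(nr)^{-\beta/4}$. Here $C$ does not depend on $\gamma$. Choose $\gamma$ small and $C_0$ large.
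\end{proof}

\subsection{The geometric median: bounds for the stochastic error}

In this subsection $X$ is any random vector with $\E\|X\|^2=r>0$, and $\wh m$ is a geometric median of independent copies $X_1,\dots,X_k$. Put $S_j=S(X_j)$, $\bar S=k^{-1}\sum_jS_j$ and
\[
\psi(\lambda)=\sup_{\|u\|=1}\log\E e^{\lambda\ip{S_1}u},\qquad\Delta=\|\E S_1S_1^T\|,\qquad\omega=\E\min\Big(1,\frac{\sqrt r}{\|X\|}\Big).
\]
The inequality $\min(1,1/y)\ge1-y^2/4$ shows that $\omega\ge3/4$. As in \cite{MS}, we compare the gradient of the objective with its curvature. We do so at the origin, and never use the population median.

\begin{theorem}\label{th:stoch}
Let $0<\eps\le1/8$, $\Delta\le\eps$, $\lambda>0$ and $2\le t+1\le\eps^2k/2$. Put
\[
\rho=\frac{(1+2\eps)\sqrt r}{\omega-3\eps}\bigg(\frac1{\sqrt k}+\frac{\psi(\lambda)}\lambda+\frac{t+1}{k\lambda}\bigg).
\]
If $\rho\le\eps\sqrt r$, then $\|\wh m\|\le\rho$ with probability at least $1-e^{-t}$.
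\end{theorem}

We need two lemmas. The proof of the first is the Gaussian perturbation argument of Catoni and Giulini \cite{CG}.

\begin{lemma}\label{lem:pac}
For $\lambda,t>0$, with probability at least $1-e^{-t}$,
\[
\|\bar S\|\le\frac1{\sqrt k}+\frac{\psi(\lambda)}\lambda+\frac t{k\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda(\theta)=\log\E e^{\ip\theta{S_1}}$ and $v^2=\lambda/\sqrt k$. The variable $Z=\E_g\exp(k\ip{vg}{\bar S}-k\Lambda(vg))$ has mean one, so $\log Z\le t$ with probability at least $1-e^{-t}$. For any unit vector $u$, shift $g$ by $\lambda u/v$ and apply Jensen's inequality:
\[
\log Z\ge k\lambda\ip u{\bar S}-k\,\E_g\Lambda(\lambda u+vg)-\frac{\lambda^2}{2v^2}.
\]
By Jensen's inequality again, $\E_g\Lambda(\lambda u+vg)\le\log\E e^{\lambda\ip u{S_1}+v^2\|S_1\|^2/2}\le\psi(\lambda)+v^2/2$. Maximizing over $u$ gives $\log Z\ge k\lambda\|\bar S\|-k\psi(\lambda)-\lambda\sqrt k$.
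\end{proof}

\begin{lemma}\label{lem:mono}
For all $x\in\R^d$ and $z\ne0$,
\[
\ip{S(x)-S(x-z)}z\ge\frac{\|z\|^2-\ip{S(x)}z^2}{\|x\|+2\|z\|}.
\]
\end{lemma}

\begin{proof}
The cases $x=0$ and $x=z$ are immediate. Otherwise let $\alpha$ be the angle between $x$ and $y=x-z$. The left side equals $(\|x\|+\|y\|)(1-\cos\alpha)\ge\frac12(\|x\|+\|y\|)\sin^2\alpha$. The numerator on the right equals $\|y\|^2\sin^2\alpha$. Finally, $\|y\|\le\|x\|+\|z\|$ implies
\[
\frac{\|x\|+\|y\|}{2\|y\|^2}\ge\frac{2\|x\|+\|z\|}{2(\|x\|+\|z\|)^2}\ge\frac1{\|x\|+2\|z\|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stoch}]
Let $\omega_j=\min(1,\sqrt r/\|X_j\|)$, $D_k=k^{-1}\sum_jS_jS_j^T$ and $U=k^{-1}\sum_j\omega_j-\|D_k\|$. Jensen's inequality and a variance computation in the Frobenius norm give
\begin{equation}\label{eq:Dk}
\Delta\le\E\|D_k\|\le\Delta+k^{-1/2}.
\end{equation}
As $k^{-1/2}\le\eps/2$, it follows that $\E U>\omega-2\eps$. Changing one $X_j$ changes $U$ by at most $2/k$. By the bounded differences inequality, $U>\omega-3\eps$ outside an event of probability $e^{-\eps^2k/2}\le e^{-t-1}$. Together with Lemma \ref{lem:pac} at level $t+1$, this shows that with probability at least $1-e^{-t}$
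\begin{equation}\label{eq:event}
\|\bar S\|<\frac{\rho U}{(1+2\eps)\sqrt r}.
\end{equation}
Let $z=\rho u$ with $\|u\|=1$. The vector $v=-k^{-1}\sum_jS(X_j-z)$ is a subgradient at $z$ of the convex function $F(x)=k^{-1}\sum_j\|X_j-x\|$. We have $\|X_j\|+2\rho\le(1+2\eps)\sqrt r/\omega_j$, so Lemma \ref{lem:mono} gives
\[
\ip vu\ge-\|\bar S\|+\frac\rho k\sum_j\frac{1-\ip{S_j}u^2}{\|X_j\|+2\rho}\ge-\|\bar S\|+\frac{\rho U}{(1+2\eps)\sqrt r}.
\]
On the event \eqref{eq:event} this is positive for every $u$. Then $F(\rho'u)>F(\rho u)$ for all $\rho'>\rho$, and no minimizer has norm greater than $\rho$.
\end{proof}

For bounded $r$ we use the majority vote bound of \cite{M15} in the following form.

\begin{lemma}\label{lem:vote}
For $b\ge1$, we have $\|\wh m\|\le12e^{2b}\sqrt r$ with probability at least $1-e^{-bk}$.
\end{lemma}

\begin{proof}
Let $\rho=4e^{2b}\sqrt r$. The probability that at least $k/4$ of the $X_j$ have norm greater than $\rho$ is at most $2^k(r/\rho^2)^{k/4}=e^{-bk}$. Otherwise $F(z)-F(0)\ge\frac34(\|z\|-2\rho)-\frac14\|z\|>0$ whenever $\|z\|>3\rho$.
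\end{proof}

\subsection{Implications for the median of means estimator}

We apply these results to $X_j=\sqrt n\,\bar Y_j$, for which $\sqrt{nk}\,\wh\mu=\sqrt k\,\wh m$.

\begin{proof}[Proof of Theorem \ref{th:main}]
It suffices to treat $\eps\le1/8$ and to obtain a factor $1+O(\eps)$ with an absolute implied constant. Since $\E\|X\|^2=r$, Lemma \ref{lem:small} gives
\[
1-\omega\le\E(\|X\|^2/r-1)_+=\E(1-\|X\|^2/r)_+\le\eps+e^{-3L}\le2\eps.
\]
Lemma \ref{lem:mgf} gives $\Delta\le2/r\le\eps$. By Theorem \ref{th:bias}, Lemma \ref{lem:mgf} and the inequality $e^x\le1+x+x^2e^{|x|}/2$,
\[
\psi(\lambda)\le\frac{C\lambda w^{-\beta}}{\sqrt r}+\frac{(1+\eps)\lambda^2}{2r},\qquad0\le\lambda\le\gamma L.
\]
Take $\lambda=\min\{\sqrt{2(t+1)r/k},\ \gamma\log(nr)\}$, which is at most $\gamma L$ when $k/t$ is large. The radius in Theorem \ref{th:stoch} then satisfies
\[
\sqrt k\,\rho\le\frac{1+2\eps}{1-5\eps}\bigg[\sqrt r+(1+\eps)\sqrt{2(t+1)}+C\sqrt k\,w^{-\beta}+\frac{t+1}{\gamma\log(nr)}\sqrt{\frac rk}\,\bigg].
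\]
If $r$ and $k/t$ are large enough, then $\rho\le\eps\sqrt r$ and $t+1\le\eps^2k/2$, so Theorem \ref{th:stoch} applies. Finally, $\sqrt{2(t+1)}\le\sqrt{2t}+\eps\sqrt r$.
\end{proof}

In the next two proofs $\|\Sigma\|=\sigma^2=1$, so that $r=r(\Sigma)$.

\begin{proof}[Proof of Theorem \ref{th:factor}]
(a) We use Theorem \ref{th:main} with $q=3$ and $\nu=r$. The choice of $n$ gives
\[
\tfrac12\min\{N,\ tr/\log r\}\le N/n\le tr/\log r.
\]
By enlarging $C$ we can make $k/t$ as large as needed, and $nk/N\ge k/(k+1)$ as close to one as needed. Apart from their constant factors, the bias and outlier terms are bounded by
\[
\sqrt{\frac k{nr}}\le\sqrt{\frac t{\log r}},\qquad\frac t{\log r}\sqrt{\frac{2rn}N}\le\sqrt{\frac{2t}{\log r}}+\frac t{\log r}\sqrt{\frac{2r}N}.
\]
For large $r$, the multiples of $\sqrt{t/\log r}$ add up to at most $\eps\sqrt t$. This proves \eqref{eq:factor} after rescaling $\eps$.

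(b) Note that $k\le\lceil N/2\rceil\le N-2N_0$ and $nk\ge N/4$. The vector $X=(Y_2-Y_1)/\sqrt2$ satisfies \eqref{eq:setting} with block size $2$ and $w=2r$. Its parameter $\Delta$ is at most $C/r$, by Lemma \ref{lem:mgf} for large $r$ and trivially otherwise. Let $u$ be a leading unit eigenvector of $\Sigma$ and $V=\ip Xu$. The Cauchy--Schwarz and Rosenthal inequalities give $\sqrt{\Delta r}\ge\E|V|\ge1/\E|V|^3\ge c$. Hence $\Delta\asymp1/r$.

The variable $Z=N_0\|\wh D\|$ is a supremum of sums of independent $[0,1]$-valued terms, so it is self-bounding. Put $t'=t+2$. The concentration inequality for self-bounding functions \cite[Theorem 6.12]{BLM} gives
\[
\tfrac12\E Z-t'\le Z\le2\E Z+t'
\]
with probability at least $1-2e^{-t'}$. We have $t'/N_0\le CN^{-1/2}$. In view of \eqref{eq:Dk}, on this event $\|\wh D\|+N^{-1/2}\asymp r^{-1}+N^{-1/2}$, that is,
\[
k\asymp tr_*,\qquad r_*=\min(r,\sqrt N).
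\]
Condition on the first $2N_0$ observations and assume that this event occurs. If $r_*$ exceeds a large constant $C_1$, Theorem \ref{th:main} applies at level $t'$. Up to constants, its bias and outlier terms are at most
\[
\frac{tr_*}{\sqrt{Nr}}\le\frac t{N^{1/4}}\le\sqrt t\qquad\text{and}\qquad\sqrt{\frac{tr}{r_*}}\le\sqrt t+\sqrt r.
\]
If $r_*\le C_1$, then $k\asymp t'$, and Lemma \ref{lem:vote} bounds the error by $C\sqrt{rt/N}$ with probability at least $1-e^{-t'}$. This gives \eqref{eq:sg}, because $\min(r,t)\le r_*\le C_1$. The total failure probability is at most $3e^{-t'}\le e^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:MS}]
We have $nk\geq N/2$. If $r$ or $k$ is bounded by a constant, the claim follows from Lemma \ref{lem:vote}, since $\sqrt k\log k\le k$. Assume that both are large. We first check that, for a constant $\kappa>0$,
\begin{equation}\label{eq:sb}
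\P(\|X\|\le\kappa\sqrt r)\le C/r.
\end{equation}
For $\cP_1$ this follows from Lemma \ref{lem:small}, with $\nu=r$ and $\min(q,3)$ in place of $q$. For $\cP_2$, inequality (3.5) of \cite{MS} gives, for all $n$, $z$ and $x>0$,
\[
\P\big(\|X-z\|\le x\sqrt{\tr\Sigma}\big)\le C\big(2e\sqrt{\pi R}\,M_0\,x\big)^m.
\]
This implies \eqref{eq:sb}, because $r\le m$. For $\cP_3$, condition on the noise and apply the same inequality to the signal. The trace of the signal is at least $r/(1+h)$, and in particular $r\le(1+h)m$.

By \eqref{eq:sb}, $\Delta\le(\kappa^2r)^{-1}+C/r$. Since $e^{\lambda x}\le1+\lambda x+x^2e^\lambda$ for $|x|\le1$, we have $\psi(\lambda)\le\lambda\sqrt\Delta+\Delta e^\lambda$. For $\lambda=\frac12\log r$ this gives $\psi(\lambda)/\lambda\le C/\sqrt r$. With $\eps=1/8$ and $t=\sqrt k\log k$, the radius in Theorem \ref{th:stoch} satisfies
\[
\sqrt k\,\rho\le C\Big(\sqrt r+\sqrt k+\sqrt r\,\frac{\log k}{\log r}\Big)\le2C(\sqrt r+\sqrt k).
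\]
The last step uses that $\sqrt x/\log x$ increases for $x\ge e^2$. The hypotheses of Theorem \ref{th:stoch} hold because $r$ and $k$ are large.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We keep the notation $X_j=\sqrt n\,\bar Y_j$, $w=n\nu$ and $\beta=(q-2)/2$, now for any $q>2$.

\subsection{Preliminaries: negative moments of the norm}

\begin{lemma}\label{lem:rev}
If $X_1,\dots,X_k$ are nonzero and $H=k^{-1}\sum_j\|X_j\|^{-1}$, then $\|\wh m\|\ge\|\bar S\|/(2H)$.
\end{lemma}

\begin{proof}
By optimality, there are vectors $v_j$ in the unit ball with $\sum_jv_j=0$ and $v_j=S(X_j-\wh m)$ whenever $X_j\ne\wh m$. The elementary inequality
\begin{equation}\label{eq:lip}
\|S(x)-S(y)\|\le2\|x-y\|/\|x\|
\end{equation}
gives $\|S_j-v_j\|\le2\|\wh m\|/\|X_j\|$. This bound is trivially true also when $X_j=\wh m$. Average over $j$.
\end{proof}

\begin{lemma}\label{lem:neg}
Let $d\ge8$ and $G\sim N(z,\Gamma)$ with $\Gamma\succeq I_d/2$. For absolute constants $C,C'$,
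\[
\E\|G\|^{-2}\le\frac Cd\Big(\frac d{\tr\Gamma}\Big)^{1/4}\le\frac{C'}d.
\]
If also $\Gamma\preceq I_d$ and $z\neq 0$, then $\E\|G\|^{-1}\le C/\|z\|$.
\end{lemma}

\begin{proof}
We have $\E\|G\|^{-2}=\int_0^\infty\E e^{-s\|G\|^2}ds\le\int_0^\infty\det(I+2s\Gamma)^{-1/2}ds$. The determinant is at least $(1+s)^d$ and at least $s\tr\Gamma$, so the integrand is at most $(1+s)^{-d/4}(s\tr\Gamma)^{-1/4}$. Substitute $s=x/d$ and use $(1+x/d)^{-d/4}\le(1+x/8)^{-2}$. The second claim follows from $\|z\|/\|G\|\le1+\|G-z\|/\|G\|$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

It is enough to exhibit a law for the largest of the four terms in \eqref{eq:lower}. Each law below has covariance $I_d$ and contains an independent Gaussian summand with covariance at least $I_d/2$. This gives the density bounds required in $\cP_1$ and $\cP_2$. The moment equivalence for $Y$ required in $\cP_2$ follows from that of the components by Rosenthal's inequality. Below, $M$ is a large constant depending only on $q$.

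\paragraph{The Gaussian terms.}
Let $Y\sim N(0,I_d)$, and let $\bar Y$ be the average of all $nk$ observations. By translation equivariance, $\wh\mu-\bar Y$ is a function of the residuals $Y_i-\bar Y$, so it is independent of $\bar Y$. Anderson's inequality \cite{A} says that a ball of given radius has the largest standard Gaussian measure when it is centered. Thus $\P(\sqrt{nk}\,\|\wh\mu\|\ge x)\ge\P(\|g\|\ge x)$. The right side exceeds $e^{-t}$ for $x=c\max(\sqrt d,\sqrt t)$.

\paragraph{The bias term.}
Split the coordinates into $\nu$ groups of size $d/\nu$. In the $l$th coordinate subspace, let $e_l$ be a unit vector and $g_l$ a standard Gaussian vector. Put $a=M\sqrt w$ and $p=a^{-q}$, and let $B_l$ be Bernoulli variables with mean $p$. Define
\[
Y=\sum_{l=1}^\nu\zeta_l,\qquad\zeta_l=G_l+a\big[(B_l-p)e_l+B_lg_l\big],
\]
where all the variables $G_l,B_l,g_l$ are independent. The covariance of the second summand of $\zeta_l$ has norm at most $2a^{2-q}\le1/2$. We choose the centered Gaussian vector $G_l$ so that $\zeta_l$ has identity covariance on its subspace. Since $a^qp=1$, the law of $Y$ belongs to $\cQ(q,K_0,\nu)$. Its coordinates are independent if $\nu=d$.

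Let $u=\nu^{-1/2}\sum_le_l$ and $\eta=\ip{S(X_1)}u$. Let $T$ be the sum of the $w$ Bernoulli variables in the first block, and $\Lambda=\E T=M^{-q}w^{-\beta}$. Given $T=0$, we have $X_1=G-M\Lambda u$, where $G$ is a centered Gaussian vector with covariance between $I_d/2$ and $I_d$. Let $G_\perp$ be its projection on $u^\perp$. For $0\le x\le1$, the Cauchy--Schwarz inequality gives
\[
\E\Big[-\frac d{dx}\ip{S(G-xu)}u\Big]=\E\frac{\|G_\perp\|^2}{\|G-xu\|^3}\ge\frac{(\E\|G_\perp\|)^2}{\E\|G-xu\|^3}\ge\frac{c_1}{\sqrt d}.
\]
As $\E S(G)=0$ and $M\Lambda\le1$, we get $\E[\eta\mid T=0]\le-c_1M\Lambda/\sqrt d$.

Now condition on values of the Bernoulli variables with $T\ge1$. Then $X_1$ is Gaussian, with covariance at least $I_d/2$ and trace at least $(a^2/n)(d/\nu)=M^2d$. The variable $\ip{X_1}u$ has mean $M(T-\Lambda)$ and variance at most $1+M^2T$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:neg}, the conditional expectation of $|\eta|$ is at most $C_2M^{3/4}T/\sqrt d$. The constants $c_1,C_2$ are absolute, so for $M$ large enough
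\[
\|\E S_1\|\ge-\E\eta\ge\frac\Lambda{\sqrt d}\big(c_1(1-\Lambda)M-C_2M^{3/4}\big)\ge\frac{cw^{-\beta}}{\sqrt d}.
\]
If $\|\E S_1\|<4/\sqrt k$, the bias term is at most $C\sqrt d$, and the Gaussian example covers it. Otherwise, Chebyshev's inequality gives $\|\bar S\|\ge\|\E S_1\|/2$ with probability at least $3/4$. Lemma \ref{lem:neg} and Markov's inequality give $H\le C/\sqrt d$ with probability at least $3/4$. By Lemma \ref{lem:rev}, $\sqrt k\,\|\wh m\|\ge c\sqrt k\,w^{-\beta}$ with probability at least $1/2$.

\paragraph{The outlier term.}
Put $\tau=c_0t/\log(nd)$, where the small constant $c_0$ is chosen below. If $\tau<1$, the outlier term is at most $\sqrt d/c_0$, and the Gaussian example covers it. Otherwise set
\[
J=\min(k,\lfloor\tau\rfloor),\qquad b=M\sqrt d\,\max(1,\tau/k),\qquad a=b\sqrt n,\qquad p=a^{-q}.
\]
Then $np\le a^2p\le1/2$. Let $Y=G+a\chi e_1$, where $e_1$ is the first coordinate vector and $G\sim N(0,I_d-a^2p\,e_1e_1^T)$. The independent variable $\chi$ equals $\pm1$ with probability $p/2$ each, and $0$ otherwise. The law of $Y$ belongs to $\cF(q,K_0)$, and hence to $\cQ(q,K_0,\nu)$.

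Let $\mathcal A$ be the event that, in each of the first $J$ blocks, the first copy of $\chi$ equals $1$ and the other copies vanish. Then $\P(\mathcal A)\ge(p/4)^J$. Since $J\le\tau$ and $J\log\max(1,\tau/k)\le\tau$, we have $J\log(4/p)\le C\tau\log(nd)$. Thus $\P(\mathcal A)\ge e^{-t/2}$ if $c_0$ is small enough. Conditionally on $\mathcal A$, the following hold.
\begin{enumerate}
\item For $j\le J$, the vector $X_j$ is distributed as $G+be_1$. By \eqref{eq:lip}, the nonnegative variable $1-\ip{S_j}{e_1}$ has mean at most $2/M\le1/16$. Hence $\sum_{j\le J}\ip{S_j}{e_1}\ge J/2$ with probability at least $7/8$.
\item By symmetry, $\sum_{j>J}\ip{S_j}{e_1}\ge0$ with probability at least $1/2$.
\item The mean of $H$ is at most $C/b$. If $\tau\le k$, this follows from the first claim of Lemma \ref{lem:neg}. If $\tau>k$, then $J=k$ and it follows from the second claim. Hence $H\le8C/b$ with probability at least $7/8$.
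\end{enumerate}
All three events occur with conditional probability at least $1/4$. On their intersection, Lemma \ref{lem:rev} gives $\sqrt k\,\|\wh m\|\ge cbJ/\sqrt k\ge c\tau\sqrt{d/k}$. Since $e^{-t/2}/4>e^{-t}$ for $t\ge3$, the theorem is proved.\qed

\subsection{Proof of Corollary \ref{cor:range}}

Write $t=t_N$ and $\ell=\log N$. For $2<q\le3$, consider the condition
\begin{equation}\label{eq:cond}
(t/\ell)^{2q-2}(N\nu_t)^{2-q}=O(t),
\end{equation}
where $\nu_t=t$ for $\cF(q,K)$ and $\nu_t=1$ for $\cQ(q,K,1)$. Solving for $t$ shows that $t=O(t_N^*)$ is equivalent to \eqref{eq:cond} together with $t=O(\ell\sqrt N)$.

\paragraph{Sufficiency.}
Since $\cF(q,K)\subset\cF(3,K)$ for $q\ge3$, we may assume $q\le3$. Suppose that \eqref{eq:cond} holds and $t\le B\ell\sqrt N$. Take $\sigma^2=\max(\|\Sigma\|,\tr\Sigma/t)$, so that $r=\min(r(\Sigma),t)$. It suffices to bound the error by $O(\sigma\sqrt{t/N})$. We always set $n=\lfloor N/k\rfloor$. If $r$ is bounded by a constant, use Lemma \ref{lem:vote} with $k=\lceil t\rceil$.

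Otherwise use Theorem \ref{th:main} with $\eps=1/2$, with $\nu=r$ or $\nu=1$ according to the class, and with
\[
k=\big\lceil\max\{Ct,\ tr/(B\ell)^2\}\big\rceil .
\]
For large $N$ we have $k\le N$. The condition $n\nu\ge C\log r$ is clear if $\nu=r$. If $\nu=1$, it holds because $n\gtrsim N/t^2\gtrsim N^{1/4}$ and $r\le N$. Next, $nr\gtrsim N/t$, so $\log(nr)\gtrsim\ell$ and the outlier term is $O(\sqrt t)$.

If $k=\lceil Ct\rceil$, the bias term is also $O(\sqrt t)$. Otherwise its square has order $(tr/\ell^2)^{q-1}(N\nu)^{2-q}$. For both choices of $\nu$ this expression increases in $r$, and at $r=t$ it is $O(t)$ by \eqref{eq:cond}.

\paragraph{Necessity.}
Only those $N$ with $t\ge8$ matter. Take $\Sigma=I_d$ with $d=\lceil t\rceil$, and let $\nu=d$ or $\nu=1$ according to the class. Suppose that some $n,k$ with $nk\le N$ give the sub-Gaussian bound. By Theorem \ref{th:lower}, the bracket in \eqref{eq:lower} is $O(\sqrt t)$. The outlier term then yields
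\[
N\ge k\gtrsim t^2/\log^2(Nd).
\]
Therefore $t=O(\ell\sqrt N)$, which settles $\cF(q,K)$ for $q\ge3$, and $k\gtrsim t^2/\ell^2$. Since $n\le N/k$, the bias term yields $k^{q-1}(N\nu)^{2-q}=O(t)$. The last two estimates imply \eqref{eq:cond}.\qed

\end{document}
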